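# A Logarithmic Threshold for Spurious Minima in Covariance Matching with Random Commuting References

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the loss $\sum_{k\le K}w_k\|B\Sigma_y^{(k)}B^T-\Sigma^{\mathrm{ref},(k)}\|_F^2$, $B\in\mathbb R^{P\times C}$, through which a forward operator is learned from $K$ pairs of covariances. For exactly attainable, simultaneously diagonalisable pairs, recent work gives conditions under which the loss has $2^P$ global minimisers and warm-started training stays near one of them. We ask how far this local picture extends.

Let the weights be equal, and draw the source powers independently from a fixed law with compact support in $(0,\infty)$ and a density that is bounded, and bounded below on some interval. For $P=C$ the answer changes at $K\asymp\log P$. When $3\le K\le c\log P$, the loss has with high probability at least $2^{Pe^{-O(K)}}-1$ spurious strict local minima, although two references already identify $B$ up to signs. When $K\ge c'\log P$, with high probability every second-order critical point is a solution.

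For $P<C$ the same conclusion holds with $O(\log C)$ references, provided the standard deviation of the powers exceeds their mean, or a fixed multiple of the average pair is first subtracted from every pair. Both positive results follow from a deterministic, dimension-free condition on the inner products of the power profiles.

## 1 Introduction

When two instruments observe the same source but their samples cannot be aligned, their covariances can still be compared. Anonymous (2027) uses this to learn a forward operator $A$. With $\Pi$ a known aggregator and $B=\Pi A^\dagger$, training minimises

$$\mathcal L=\sum_{k=1}^Kw_k\big\|B\Sigma_y^{(k)}B^T-\Sigma^{\mathrm{ref},(k)}\big\|_F^2,\qquad w_k>0. \tag{1}$$

Under simultaneous-diagonalisation hypotheses, that paper shows that for $P\le C$ the matching set consists of $2^P$ sign flips, at mutual distance at least $\delta_B$. Under further conditions on the Hessian and the initial loss, gradient flow remains within $\delta_B/2$ of one of them.

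A warm start could be serving two purposes here. It selects the signs, which the data cannot do. It may also keep training away from local minima that are not solutions at all. Identifiability does not decide whether such minima exist: once the matching set is a single sign orbit, further references leave it unchanged.

We give three results for the diagonal model (2) below. **(I)** *The warm-start ball.* Every critical point within operator-norm distance less than $\delta_B/2$ of a sign solution has zero loss, and this radius is optimal. **(II)** *Lower bound.* For $P=C$ and random powers as in the abstract, exponentially many spurious minima exist at $K=3$. Spurious minima persist until $K$ has order $\log P$. **(III)** *Matching upper bound.* In the same setting, $O(\log P)$ references remove all of them. For $P<C$, $O(\log C)$ references suffice if the powers vary enough or the pairs are partially centred.

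## 2 Related work

Identifiability from jointly diagonal covariances is classical for square mixing (Belouchrani et al., 1997; Aissa El Bey et al., 2008). The closest work is Anonymous (2027), whose Proposition 3 treats $P<C$ and whose Corollary 10 gives the confinement statement. These results concern global minimisers and their neighbourhoods. Theorems 6 and 7 concern the rest of the space.

Brockett (1991) shows that matching one symmetric matrix with simple spectrum over the orthogonal group has no spurious minima. For commuting pairs, Bunse-Gerstner et al. (1993) prove local convergence of a Jacobi method. Kuleshov et al. (2015) use logarithmically many random matrices to control the perturbation error of a joint diagonaliser. We know of no earlier result on how many commuting references make (1) free of spurious minima.

Global results for low-rank matrix sensing rely on restricted isometry (Bhojanapalli et al., 2016; Ge et al., 2017; Zhang et al., 2019). For $P\ge2$ that property fails for (1), viewed as a measurement of $\operatorname{vec}(B)\operatorname{vec}(B)^T$, because $2^P$ matrices give the same data. We borrow one test direction from this literature. Our second direction is, on the orthogonal group, the tangential part of a constant matrix, in the spirit of Lawson & Simons (1973).

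Yalcin et al. (2021) construct matrix-completion instances with exponentially many spurious minima. Bietti et al. (2023) find bad local optima at rotated copies of a planar target. Our minima also come from rotations, through the familiar fact that a planar rotation by less than a right angle is a monotone map. They occur in typical random instances.

## 3 Setup and notation

We take $P\le C$ and work with population covariances of the form

$$\Sigma_y^{(k)}=F\,\Xi_kF^T,\qquad \Sigma^{\mathrm{ref},(k)}=QD_kQ^T. \tag{2}$$

Here $F$ is invertible, $Q$ is orthogonal, $\Xi_k=\operatorname{diag}(\gamma_{1k},\dots,\gamma_{Ck})$ has positive entries, and $D_k$ is the leading $P\times P$ block of $\Xi_k$. Every attainable instance of Proposition 3 of Anonymous (2027) with $P\le C$ has this form, after its whitened channels are reordered and rescaled.

The substitution $X=Q^TBF$ is linear and invertible. It turns the sign solutions into the matrices $[D_\pm\ \ 0]$, where $D_\pm$ is diagonal with entries $\pm1$.

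| Symbol | Meaning |
|---|---|
| $\gamma_j=(\gamma_{jk})_k$ | profile of channel $j$ |
| $W_{jl}=\langle\gamma_j,\gamma_l\rangle=\sum_kw_k\gamma_{jk}\gamma_{lk}$ | Gram matrix of the profiles |
| $x_j$ | column $j$ of $X$ |
| $e_j$ | standard basis vector of $\mathbb R^P$, with $e_j=0$ for $j>P$ |
| $Z_j=x_jx_j^T-e_je_j^T$ | error in channel $j$ |
| $\Gamma_k=X\Xi_kX^T-D_k=\sum_j\gamma_{jk}Z_j$ | residual of pair $k$ |
| $S_j=\sum_kw_k\gamma_{jk}\Gamma_k=\sum_lW_{jl}Z_l$ | residual seen by channel $j$ |
| $\ell_c=\sum_kw_k\Vert\Gamma_ke_c\Vert^2$ | loss in row $c\le P$ |

Lengths and angles of profiles refer to the weighted inner product. In this notation,

$$\mathcal L=\sum_{c\le P}\ell_c=\sum_{j,l}W_{jl}\langle Z_j,Z_l\rangle_F.$$

The gradient in $x_j$ is $4S_jx_j$. The second-order term along a matrix $\Delta$ with columns $\Delta_j$ is

$$H[\Delta]=\sum_kw_k\|\Delta\Xi_kX^T+X\Xi_k\Delta^T\|_F^2+2\sum_j\Delta_j^TS_j\Delta_j. \tag{3}$$

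A critical point is *stable* if $H\succeq0$. It is a *trap* if $H\succ0$ and $\mathcal L>0$. The loss is *benign* if its only stable points are the $2^P$ sign solutions.

Our probabilistic statements use the following model.

**(R)** The weights are $w_k=1/K$. The powers $\gamma_{ik}$, $i\le P$, are i.i.d. from a fixed law with compact support in $(0,\infty)$ and positive variance. Each remaining channel has either independent powers from the same law or a constant power. We write $\mu$ for the squared mean of the law divided by its variance.

## 4 Analysis

### 4.1 Critical points in B-space

**Lemma 1.** *At a critical point, $T:=\sum_kw_k\Gamma_k^2$ satisfies $Te_c=-S_ce_c$ for $c\le P$. In particular,*

$$e_c^TS_ce_c=-\ell_c,\qquad x_c^TTe_c=0.$$

*Proof.* Since $S_jx_j=0$ for every $j$,

$$0=\sum_jS_jx_jx_j^T=\sum_kw_k\Gamma_k(\Gamma_k+D_k). \tag{4}$$

Apply this to $e_c$ and use $D_ke_c=\gamma_{ck}e_c$. Then pair the result with $e_c$ and with $x_c$. □

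Taking the first pair as the base pair, the separation of Anonymous (2027) is

$$\delta_B=2\big(\lambda_{\min}(\Sigma^{\mathrm{ref},(1)})/\lambda_{\max}(\Sigma_y^{(1)})\big)^{1/2}.$$

**Proposition 2.** *In model (2), let $B_\star$ be a sign solution. Every critical point with $\|B-B_\star\|_{\rm op}<\delta_B/2$ has zero loss. If $\Sigma_y^{(1)}=I$, there is a critical point of positive loss at distance exactly $\delta_B/2$.*

*Proof.* Let $X_S$ be the leading square block of $X$, and put $M=D_1^{-1/2}X_SD_1^{1/2}$. The matrix $M-D_\pm$ is a block of $D_1^{-1/2}Q^T(B-B_\star)F\Xi_1^{1/2}$, so its operator norm is less than one. Hence $MD_\pm$ has positive definite symmetric part, and so does

$$X_SD_1D_\pm=D_1^{1/2}MD_\pm D_1^{1/2}.$$

By Lemma 1 the diagonal of $TX_S$ vanishes, so $\operatorname{tr}(TX_SD_1D_\pm)=0$. As $T\succeq0$, this forces $T=0$, and $\mathcal L=\operatorname{tr}T=0$.

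For the second claim, take $[D_\pm\ \ 0]$ and set to zero the row $i$ with smallest $\gamma_{i1}$. Then $S_jx_j=-W_{ji}e_ie_i^Tx_j=0$ for all $j$, and the loss is $W_{ii}>0$. The distance is $\|e_i^TF^{-1}\|=\gamma_{i1}^{1/2}=\delta_B/2$. □

Away from the solutions we use two exact inequalities.

**Lemma 3.** *At a stable point, fix $c\le P$ and write $x=x_c$, $e=e_c$. Then*

$$\ell_c\le W_{cc}\big(\|x\|^2-X_{cc}^2\big), \tag{5}$$

$$0\le(\|x\|^2-1)\,\ell_c+\sum_kw_k\Big[(x^T\Gamma_ke)^2+(e^T\Gamma_ke)(x^T\Gamma_kx)\Big]. \tag{6}$$

*Proof.* Let $z$ be the component of $e$ orthogonal to $x$, with $z=e$ if $x=0$. Since $S_cx=0$, Lemma 1 gives $z^TS_cz=-\ell_c$. Perturbing only column $c$, by $z$, gives $H/2=W_{cc}\|x\|^2\|z\|^2-\ell_c$. This proves (5).

For (6), take $\Delta_j=\mathbf 1_{j=c}\,e-X_{cj}\,x$. Then $\Delta\Xi_kX^T=\gamma_{ck}ex^T-xe^T(\Gamma_k+D_k)$, and therefore

$$\Delta\Xi_kX^T+X\Xi_k\Delta^T=-x(\Gamma_ke)^T-(\Gamma_ke)x^T.$$

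The first sum in (3) thus equals $2\|x\|^2\ell_c+2\sum_kw_k(x^T\Gamma_ke)^2$. For the second sum, $S_cx=0$ gives

$$\sum_j\Delta_j^TS_j\Delta_j=-\ell_c+\sum_jX_{cj}^2\,x^TS_jx=-\ell_c+\sum_kw_k\big(e^T(\Gamma_k+D_k)e\big)(x^T\Gamma_kx).$$

The terms containing $D_k$ add up to $x^TS_cx=0$. So the right-hand side of (6) is $H[\Delta]/2$. □

### 4.2 Traps below the threshold

In this subsection $P=C$. For a permutation $\pi$, let $X^\pi$ be the matrix whose only non-zero entries are

$$X^\pi_{i,\pi(i)}=\big(W_{i,\pi(i)}/W_{\pi(i),\pi(i)}\big)^{1/2}.$$

Row $i$ then reproduces the projection $p_i$ of $\gamma_i$ onto the line through $\gamma_{\pi(i)}$. Put $d_i=p_i-\gamma_i$ and $\zeta_{il}=\langle d_i,p_l\rangle/|p_l|^2$. Let $\phi_{il}$ be the angle between $p_i$ and $p_l$.

**Lemma 4.** *The point $X^\pi$ is critical, with loss $\sum_i|d_i|^2$. Its Hessian is positive definite if, for all $i\ne l$,*

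$$1+\zeta_{il}>0,\qquad(1+\zeta_{il})(1+\zeta_{li})>\cos^2\phi_{il}. \tag{7}$$

*Condition (7) holds for every pair with $\phi_{il}>0$ and*

$$\max(|d_i|,|d_l|)\le\tfrac12\min(|p_i|,|p_l|)\sin\phi_{il}. \tag{8}$$

*Proof.* Since $X^\pi$ is invertible, every perturbation has the form $MX^\pi$. The linear term of the loss is $4\sum_iM_{ii}\langle d_i,p_i\rangle=0$. The quadratic term is

$$\sum_{i,l}|M_{il}p_l+M_{li}p_i|^2+2\sum_{i,l}M_{il}^2\langle d_i,p_l\rangle.$$

It splits into the terms $4M_{ii}^2|p_i|^2$ and one binary form for each pair $i<l$. In the variables $M_{il}|p_l|$ and $M_{li}|p_i|$, that form has matrix

$$2\begin{pmatrix}1+\zeta_{il}&\cos\phi_{il}\\ \cos\phi_{il}&1+\zeta_{li}\end{pmatrix},$$

which gives (7). Because $d_i\perp p_i$, we have $|\zeta_{il}|\le|d_i|\sin\phi_{il}/|p_l|$. Under (8), both diagonal entries are therefore at least $1-\frac12\sin^2\phi_{il}>\cos\phi_{il}$. □

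Condition (8) handles pairs that are far apart. The next lemma supplies a small cluster that is stable in itself.

**Lemma 5.** *There is an absolute constant $\delta>0$ with the following property. Let $o,f_1,f_2$ be orthonormal, and put*

$$v_m=\cos(2\pi m/5)f_1+\sin(2\pi m/5)f_2,\qquad m\in\mathbb Z/5.$$

*Suppose five profiles have the form $\gamma_m=\lambda_m(o+\eta(v_m+z_m))$, where $0<\eta\le\delta$, $|z_m|\le\delta$, and the positive numbers $\lambda_m$ have ratios at most $1+\delta$. If $\pi(m)=m+1$, then (7) holds for every pair among them.*

*Proof.* The normalised profiles are $\hat\gamma_m=o+\eta(v_m+O(\delta))$. Consequently

$$d_m=|\gamma_m|\,\eta\,(v_{m+1}-v_m+O(\delta)).$$

Using $d_m\perp\hat\gamma_{m+1}$, we obtain

$$\zeta_{ml}=\frac{\langle d_m,\hat\gamma_{l+1}-\hat\gamma_{m+1}\rangle}{|p_l|}=\eta^2\big(\langle v_{m+1}-v_m,\,v_{l+1}-v_{m+1}\rangle+O(\delta)\big).$$

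Also $\sin^2\phi_{ml}=\eta^2(|v_{l+1}-v_{m+1}|^2+O(\delta))$. Adding the three contributions,

$$(1+\zeta_{ml})(1+\zeta_{lm})-\cos^2\phi_{ml}=\eta^2\big(\langle v_l-v_m,\,v_{l+1}-v_{m+1}\rangle+O(\delta)\big).$$

The inner product equals $|v_l-v_m|^2\cos(2\pi/5)>0$. □

For example, take $P=5$, $K=3$, equal weights and $\gamma_{jk}=1+\sqrt2\,\eta\cos(2\pi j/5-2\pi k/3)$. This instance has a trap for all small $\eta>0$. Random profiles contain many such pentagons.

**Theorem 6.** *Assume (R) and $P=C\ge5$. Suppose the law has a bounded density that is bounded below on some interval. There is a constant $c_1$, depending only on the law, such that if*

$$3\le K\le\frac{\log P}{4c_1},$$

*then with probability at least $1-e^{-\sqrt P/8}$ the loss has at least $2^G-1$ traps, no two related by sign flips, where*

$$G\ge\tfrac12Pe^{-c_1K}\ge\tfrac12P^{3/4}.$$

*Sketch.* Pack $Pe^{-O(K)}$ disjoint thin cones into the support, each of probability at most $1/P$. With probability $e^{-O(K)}$, a given cone holds exactly five profiles, placed as in Lemma 5. By (8), any collection of these pentagons can be rotated at once. The full proof is in Appendix A. □

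These instances almost surely satisfy the hypotheses of Proposition 3 of Anonymous (2027). Those hypotheses therefore cannot imply convergence to a solution from almost every start.

### 4.3 The landscape above the threshold

The traps above come from nearly parallel profiles. For large $K$, random profiles are instead nearly equiangular. Consider the condition

$$\begin{aligned}|W_{ij}-\mu-\mathbf 1_{i=j}|&\le\epsilon&&(i\le P,\ j\le C),\\ \mu-\epsilon\le W_{jl}&\le\mu+2&&(j,l>P).\end{aligned} \tag{9}$$

It is entrywise, so it allows $W$ to have rank far below $C$.

**Theorem 7.** *For every $\mu>0$ there is $\epsilon>0$, independent of $P$, $C$ and $K$, with the following property. If (9) holds, and either $\mu<1$ or $P=C$, then the loss is benign. The entries $\gamma_{jk}$ need not be positive.*

*Sketch.* For $\mu<1$, we compare $\mathcal L$ with the loss $\mathcal L_0$ of an exactly equiangular configuration. Interpolation between Schatten norms gives $\mathcal L\ge(1-O(\sqrt\epsilon))\mathcal L_0$, while (5) gives $\mathcal L\le\frac12(1+\mu+\epsilon)\mathcal L_0$. So $\mathcal L_0=0$.

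For $P=C$ and $\mu\ge1$, take an index whose row has no more off-diagonal mass than its column. The right-hand side of (6) is then bounded by a negative definite binary form, so that column is exact. The full proof is in Appendix B. □

**Corollary 8.** *Assume (R) and $C\ge2$. There are constants $c_2,c_3>0$, depending only on the law, such that for $K\ge c_2\log C$ the following hold with probability at least $1-e^{-c_3K}$.*

1. *If $P=C$ or $\mu<1$, the loss is benign.*
2. *For any $P\le C$ and any $\mu$, the loss is benign after $\tau$ times the average pair is subtracted from every pair. Here $\tau=1-(1+2\mu)^{-1/2}$, and the zero set of the loss is unchanged.*

*In both cases, gradient flow in $B$ converges to a sign solution from almost every initial point.*

*Proof.* Rescale the columns of $F$ so that each constant channel has power equal to the mean. Divide the loss by the variance. Hoeffding's inequality and a union bound then give (9), except with probability $2C^2e^{-cK}$. This proves the first claim.

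For the second, let $\bar\gamma_j$ be the average power of channel $j$. The subtraction is an invertible recombination of the pairs. It replaces $W_{jl}$ by $W_{jl}-(2\tau-\tau^2)\bar\gamma_j\bar\gamma_l$. The same concentration argument gives (9) with parameter $(1-\tau)^2\mu<1$.

Under (9), $\sum_kw_k\gamma_{1k}X\Xi_kX^T\succeq(\mu-\epsilon)XX^T$, so the loss is a coercive polynomial. Every trajectory therefore converges to a critical point, by Łojasiewicz's theorem. For a smooth local diffeomorphism, the points converging to fixed points with an expanding eigenvalue form a null set (Lee et al., 2019). Apply this to the time-one map of the flow. □

**Main result.** For $P=C$ and the laws of Theorem 6, two references almost surely determine $B$ up to signs. Theorem 6 and Corollary 8 show that the number of references beyond which the loss is benign with high probability is $\Theta(\log P)$.

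#### 4.3.1 Exact whitening and acute profiles

Suppose $P=C$, $\Xi_1=I$, and the base equation $XX^T=I$ is imposed as a constraint. The direction behind (6) then gives a criterion with no small constant.

**Proposition 9.** *Suppose every set $J$ of at least two indices contains an index $c$ such that $\langle\gamma_i-\gamma_c,\gamma_j-\gamma_c\rangle>0$ for all $i,j\in J\setminus\{c\}$. Then the only second-order critical points of $\mathcal L$ on $O(P)$ are the sign matrices.*

The proof is in Appendix B. Distinct collinear profiles satisfy the hypothesis, which recovers Brockett's case. So does any set in which all angles are acute. Since $\mathbb R^d$ contains an acute set of $2^{d-1}+1$ points (Gerencsér & Harangi, 2019), acute profiles exist already for $K=\lceil\log_2P\rceil+2$.

## 5 Discussion

**Consequences for the forward operator.** If $\Pi$ has full row rank, then $A\mapsto\Pi A^\dagger$ is a submersion on the matrices of full row rank. So $A$ is stable exactly when $B$ is, and whenever the loss is benign every stable $A$ gives a sign solution.

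In the other direction, let $P=C$ and $\Pi A_\star^\dagger=QF^{-1}$. The trap $X^\pi$ is realised by $A=F(X^\pi)^{-1}F^{-1}A_\star$. If $\pi$ rotates one pentagon, then $A-A_\star$ has rank at most five. This spurious minimum therefore survives in the parameterisation $A_0+UV^T$, with free factors of width $r$, once $r\ge\operatorname{rank}(A_\star-A_0)+5$.

**Regime scope.** The lower bound is proved for $P=C$ and $K\ge3$. We do not settle the unconstrained loss at $K=2$, or the uncentred loss when $P<C$ and $\mu\ge1$. The constants on the two sides of the threshold are not matched.

**Other limitations.** A rank constraint may create further minima, which Theorem 7 does not address. Theorem 6 counts traps and does not estimate their basins. It is a statement about the loss, since exact jointly diagonal data can also be handled by linear algebra. Above the threshold, prior information is still needed to choose the signs.

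## A Proofs for §4.2: traps below the threshold

### Proof of Theorem 6

Constants depend only on the law, and $|\gamma|^2=K^{-1}\sum_k\gamma_k^2$. Let the support lie in $[a_0,b_0]$ with $a_0>0$. Let the density be bounded below on the interval $I$, and let $I'$ be the middle third of $I$. A small scale $\eta$ is fixed in Step 2.

**Step 1: five targets around a centre.** Fix $o\in(I')^K$. Split the coordinates into three blocks, each of size at least $K/5$. The restrictions of $o$ to these blocks span a three-dimensional space, whose unit vectors have entries of modulus at most $\sqrt5\,b_0/a_0$. Choose orthonormal $f_1,f_2\perp o$ in this space, and define $v_m$ as in Lemma 5. Put

$$T_m(o)=\big\{\lambda(o+\eta(v_m+z)):\ 1\le\lambda\le1+\delta,\ z_1=0,\ \|z\|_\infty\le\delta\big\}.$$

For a small constant $\delta$ and all sufficiently small $\eta$, these five sets are disjoint subsets of $I^K$. Any choice of one point from each satisfies Lemma 5, with centre $o/|o|$ and scale $\eta/|o|$.

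The parameterisation by $(\lambda,z_2,\dots,z_K)$ is injective, with Jacobian at least $\frac12a_0\eta^{K-1}$. Each target therefore has probability at least $e^{-O(K)}\eta^{K-1}$.

The targets lie within angle $O(\eta)$ of $o$. Rotating such a pentagon gives $|d_i|=O(\eta)$ and $|p_i|\ge a_0/2$. We can thus fix a constant $L$ such that the targets lie within angle $L\eta/2$ of $o$, and such that (8) holds for rotated or unmoved rows whenever $\phi_{il}\ge L\eta/2$.

**Step 2: disjoint cones.** For $0<r\le1$, let $N_r(o)$ be the set of points of $[a_0,b_0]^K$ within angle $r$ of $o$. It is covered by $O(1/r)$ balls of radius $O(r)$. In our norm, each such ball has Lebesgue volume at most $(O(r))^K$. So the volume and the probability of $N_r(o)$ are both at most $c_4^Kr^{K-1}$.

Define $\eta$ by

$$c_4^K(2L\eta)^{K-1}=1/P.$$

Enlarging $c_4\ge1$ makes $2L\eta\le1/c_4$ as small as Step 1 requires.

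Choose a maximal set of centres in $(I')^K$ with pairwise angles greater than $2L\eta$. The cones $N_{2L\eta}$ around them cover $(I')^K$, so there are at least $|I'|^KP$ centres. The smaller cones $N_{L\eta}$ are disjoint, and each has probability at most $1/P$.

**Step 3: many good centres.** Call a centre *good* if its smaller cone contains exactly five profiles, one in each target. This has probability at least

$$P(P-1)\cdots(P-4)\,\big(e^{-O(K)}\eta^{K-1}\big)^5(1-1/P)^{P}\ge e^{-O(K)}.$$

The number $G$ of good centres thus satisfies $\mathbb EG\ge Pe^{-c_1K}$ for some $c_1$. Changing one profile changes $G$ by at most two. McDiarmid's inequality gives

$$\Pr\big(G<\tfrac12\mathbb EG\big)\le\exp\big(-Pe^{-2c_1K}/8\big)\le e^{-\sqrt P/8}.$$

**Step 4: independent rotations.** Take any non-empty set of good centres. Let $\pi$ rotate their pentagons and fix all other indices. Almost surely no two profiles are parallel. We check (7) for the three kinds of pair.

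- Two rows in the same rotated pentagon are covered by Lemma 5.
- Two unmoved rows satisfy (8), because $d_i=d_l=0$.
- If $i$ is in a rotated pentagon and $l$ is outside it, then $\gamma_{\pi(l)}$ lies outside that pentagon's cone. Hence $\phi_{il}\ge L\eta/2$, and (8) holds.

The loss at $X^\pi$ is positive, so Lemma 4 shows that $X^\pi$ is a trap. Different sets of centres give matrices with different supports, which sign flips cannot relate. □

## B Proofs for §4.3: the landscape above the threshold

### Proof of Theorem 7

Let $X$ be stable. Implied constants depend only on $\mu$, and $\epsilon$ is small in terms of $\mu$.

**Step 1: $X$ is bounded.** Put $\widehat\Sigma_k=X\Xi_kX^T$. Equation (4) reads $\sum_kw_k\widehat\Sigma_k^2=\sum_kw_kD_k\widehat\Sigma_k$. For a unit vector $v$, Cauchy–Schwarz gives

$$\sum_kw_k\|\widehat\Sigma_kv\|^2\le\sum_kw_k\|D_kv\|^2\le\max_{i\le P}W_{ii}.$$

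A second application gives

$$(\mu-\epsilon)\|X^Tv\|^2\le\sum_jW_{1j}(x_j^Tv)^2=\sum_kw_k\gamma_{1k}\,v^T\widehat\Sigma_kv\le\max_{i\le P}W_{ii}.$$

Hence $\|X\|_{\rm op}=O(1)$.

**Step 2: the case $\mu<1$.** Define

$$\mathcal L_0=\mu\|XX^T-I\|_F^2+\sum_{c\le P}\|Z_c\|_F^2,\qquad\sigma_c=\|x_c\|^2-X_{cc}^2,\qquad u_c=1-\|x_c\|^2.$$

Then $\|Z_c\|_F^2=2\sigma_c+u_c^2$. Summing (5) gives

$$\mathcal L\le\tfrac12(1+\mu+\epsilon)\,\mathcal L_0. \tag{10}$$

For a lower bound, flip column signs so that $X_{cc}\ge0$. This changes no $Z_j$. Write $X=[I+Y\ \ \xi]$. Since

$$\|x_c-e_c\|^2=\sigma_c+(1-X_{cc})^2\le\sigma_c+(\sigma_c+u_c)^2,$$

Step 1 gives $\|Y\|_F^2=O(\mathcal L_0)$. The identity $\xi\xi^T=(XX^T-I)-Y-Y^T-YY^T$ then gives $\|\xi\xi^T\|_F^2=O(\mathcal L_0)$.

Let $E_{jl}=W_{jl}-\mu-\mathbf 1_{j=l\le P}$, so that $\mathcal L-\mathcal L_0=\sum_{j,l}E_{jl}\langle Z_j,Z_l\rangle_F$. We split this sum into three parts.

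*Both indices at most $P$.* For $j\neq l$ we have $\langle Z_j,Z_l\rangle_F=(x_j^Tx_l)^2-Y_{jl}^2-Y_{lj}^2$, and $x_j^Tx_l$ is an entry of $Y+Y^T+Y^TY$. Together with the diagonal terms, this part is $O(\epsilon)\mathcal L_0$.

*Both indices above $P$.* The inner products are non-negative and sum to $\|\xi\xi^T\|_F^2$. Since $E_{jl}\ge-\epsilon$, this part is at least $-O(\epsilon)\mathcal L_0$.

*Mixed indices.* Let $E'$ be the upper right block of $E$, and let $\circ$ denote the entrywise product. This part is

$$2\sum_{c,j}E'_{cj}\big[(\xi+Y^T\xi)_{cj}^2-\xi_{cj}^2\big]=4\langle E'\circ\xi,\,Y^T\xi\rangle_F+O(\epsilon)\mathcal L_0.$$

The map $M\mapsto E'\circ M$ has norm at most $\epsilon$ for the Frobenius norm. Since $E'_{cj}=\langle\gamma_c,\gamma_j\rangle-\mu$, Schur's multiplier bound gives it norm at most $\max_jW_{jj}+\mu=O(1)$ for the operator norm. By interpolation of Schatten classes (Simon, 2005, Chapter 2), its norm for the Schatten 4-norm is at most the geometric mean of these two bounds, which is $O(\sqrt\epsilon)$. Hölder's inequality now gives

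$$|\langle E'\circ\xi,Y^T\xi\rangle_F|\le\|Y\|_F\|\xi\|_{S_4}\|E'\circ\xi\|_{S_4}=O(\sqrt\epsilon)\|Y\|_F\|\xi\xi^T\|_F=O(\sqrt\epsilon)\mathcal L_0.$$

Altogether $\mathcal L\ge(1-O(\sqrt\epsilon))\mathcal L_0$. With (10) and $\mu<1$, this forces $\mathcal L_0=0$. So $X=[D_\pm\ \ 0]$.

**Step 3: local equations for $P=C$ and $\mu\ge1$.** Fix $c$. Write $x=x_c$, $e=e_c$, $a=X_{cc}$, $n=\|x\|^2$, $u=1-n$ and $g_j=x^Tx_j$. Put

$$\sigma=\sum_{j\ne c}X_{jc}^2,\qquad s=\sum_{j\ne c}X_{cj}^2,\qquad q=\sum_{j\ne c}g_j^2,\qquad m=\sigma+|u|.$$

We claim that $s\le\sigma$ implies $m=0$. Assume $s\le\sigma$ and $m>0$.

Set $t=1-a^2=u+\sigma$, $b=n^2-a^2=\sigma-nu$ and $\nu=1+1/\mu$. Define three vectors in $\mathbb R^P$:

| Vector | Entry $c$ | Entry $j\ne c$ |
|---|---|---|
| $\alpha_j=e^TZ_je$ | $-t$ | $X_{cj}^2$ |
| $\beta_j=x^TZ_je$ | $-au$ | $g_jX_{cj}$ |
| $\chi_j=x^TZ_jx$ | $b$ | $g_j^2-X_{jc}^2$ |

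Lemma 1 and $S_cx=0$ give

$$(W\alpha)_c=-\ell_c,\qquad(W\beta)_c=(W\chi)_c=0.$$

By (9), the last equation reads $\mu(b+q-\sigma)+b=O(\epsilon)(|b|+q+\sigma)$. Step 1 gives $b=O(m)$, so $q=O(m)$. All three vectors therefore have $\ell_1$ norm $O(m)$. Up to errors $O(\epsilon m)$, the three equations become

$$\ell_c=t+\mu(t-s),\qquad\sum_{j\ne c}\beta_j=\nu au,\qquad q=\nu nu-\sigma/\mu. \tag{11}$$

Since $q\ge0$, we get $\sigma\le(1+\mu)nu+O(\epsilon m)$. If $u\le0$, then $n\ge1$ and this gives $m=O(\epsilon m)$, which is impossible. Hence $u>0$, $n<1$ and $m=O(u)$.

**Step 4: negative curvature.** Inequality (6) says

$$0\le-u\ell_c+\beta^TW\beta+\alpha^TW\chi.$$

Up to $O(\epsilon m)$, the entries of $\alpha$, $\beta$ and $\chi$ sum to $s-t$, $au/\mu$ and $-b/\mu$ respectively. So (9) gives, up to $O(\epsilon m^2)$,

$$\beta^TW\beta=\nu a^2u^2+\sum_{j\ne c}\beta_j^2,\qquad\alpha^TW\chi=-sb+\sum_{j\ne c}X_{cj}^2\chi_j\le-sb+\sum_{j\ne c}\beta_j^2.$$

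Both $\sum_{j\ne c}\beta_j^2$ and $(\sum_{j\ne c}\beta_j)^2$ are at most $sq$. By (11), the second bound gives $\nu a^2u^2\le sq/\nu+O(\epsilon m^2)$. Also $s\le\sigma$ gives $\ell_c\ge(1+\mu)u+s-O(\epsilon m)$. Therefore

$$0\le-(1+\mu)u^2-us+(2+1/\nu)\,sq-sb+O(\epsilon m^2).$$

Now substitute $q\le\nu u-s/\mu+O(\epsilon m)$ and $-b\le u-s$. With $\kappa=1+(2+1/\nu)/\mu$, we obtain

$$0\le-(1+\mu)u^2+(2\nu+1)\,us-\kappa s^2+O(\epsilon u^2). \tag{12}$$

Since $\mu\ge1$ and $\nu\le2$,

$$4(1+\mu)\kappa-(2\nu+1)^2=4\mu+8-(2\nu-1)^2\ge3.$$

The quadratic form in (12) is thus at most $-3u^2/(4\kappa)$. This contradicts (12) for small $\epsilon$ and proves the claim.

**Step 5: all indices.** By the claim, no index has $s<\sigma$. As $X$ is square, $s$ and $\sigma$ have the same sum over $c$. So $s=\sigma$ at every index, and the claim gives $m=0$ at every index. Hence $X=D_\pm$. □

### Proof of Proposition 9

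On $O(P)$ the loss is $\sum_{i,j}N_{ij}X_{ij}^2$, where $N_{ij}=|\gamma_i-\gamma_j|^2$. At a critical point, $(N\circ X)X^T$ is symmetric.

Fix $c$, and write $e=e_c$, $x=Xe$, $r=X^Te$, $a=X_{cc}$ and $\Omega=ex^T-xe^T$. Then

$$\Omega X=ee^T-xr^T,\qquad\Omega^2X=(ae-x)e^T-(e-ax)r^T.$$

The symmetry gives $x^T(N\circ X)r=(N\circ X)_{cc}=0$. The coefficient of $\theta^2$ in $\mathcal L(\exp(\theta\Omega)X)$ is therefore

$$\sum_{i,j}X_{ic}^2X_{cj}^2\,(N_{ij}-N_{ic}-N_{cj})=-2\sum_{i,j}X_{ic}^2X_{cj}^2\,\langle\gamma_i-\gamma_c,\gamma_j-\gamma_c\rangle.$$

If $X$ is not a sign matrix, the set $J=\{i:X_{ii}^2<1\}$ has at least two elements. Choose $c\in J$ as in the hypothesis. Only indices $i,j\in J\setminus\{c\}$ contribute to the sum, and their weights add up to $(1-a^2)^2>0$. The coefficient is negative, so $X$ is not second-order critical. □

## C Hypothesis ledger

All results assume the exactly attainable model (2).

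| Result | Dimensions | Further hypotheses |
|---|---|---|
| Lemmas 1 and 3, Proposition 2 | $P\le C$ | none; $\Sigma_y^{(1)}=I$ for sharpness of the radius |
| Lemmas 4 and 5 | $P=C$ | the stated conditions on the profiles |
| Theorem 6 | $P=C\ge5$, $3\le K\le\log P/(4c_1)$ | (R); bounded density, bounded below on an interval |
| Theorem 7 | $P\le C$ | (9); $\mu<1$ or $P=C$ |
| Corollary 8 | $P\le C$, $C\ge2$, $K\ge c_2\log C$ | (R); partial centring if $P<C$ and $\mu\ge1$ |
| Proposition 9 | $P=C$ | $\Xi_1=I$; $X\in O(P)$; the acute-angle condition |
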